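# Limits of Scalarization for the Stability of Sampled Strongly Monotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the parameter of a generalized vector equilibrium problem is a probability distribution, which is replaced by $N$ samples. The problems are strongly monotone, Lipschitz and cone-convexlike in the second argument, and scalarly solvable on a compact set of arbitrary dimension. Every scalarized solution then converges at the rate $N^{-1/2}$. It is shown that their union, the solution set, can be slower for every solid normal ordering cone in a Banach space of dimension at least two. Among the cones of a given finite dimension, the orthant has the smallest and the Lorentz cone the largest worst-case Hausdorff error, up to absolute constants, and both orders are determined. The order is $\sqrt{\log N/N}$ for two criteria and $N^{-1/4}$ for about $\sqrt N$ criteria. For infinite-dimensional cones, convergence can be arbitrarily slow. The lower bounds hold for all estimators.

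**Keywords:** Solution mappings; Parametric generalized vector equilibrium problems; Scalarization; Sample average approximation; Lower bounds.

## 1 Introduction

Under suitable convexity, the weak solution set $S(\mu)$ of a parametric vector equilibrium problem is the union of the solution sets $S_f(\mu)$ of its linear scalarizations. This representation is a standard tool in stability analysis. Cheng and Zhu [7] applied it to vector variational inequalities, and Gong [12] to vector equilibrium problems. Chen, Li and Teo [6] treated strictly monotone set-valued problems ordered by a general solid cone. They derived both the lower and the upper semicontinuity of $S$ from the continuity of the individual mappings $S_f$. It is natural to ask whether a rate of convergence passes to the union in the same way.

If the perturbation of the data is bounded uniformly, one estimate serves all weights $f$; see Lee, Kim, Lee and Yen [14] for strongly monotone variational inequalities. Sampling is a perturbation of a different kind, since the worst weight depends on the sample. For multiobjective optimization, Fliege and Xu [11] analyzed sample average approximation, and Bonnel and Collonge [4] proved Hausdorff convergence of weak Pareto sets under strict convexity. Cortes et al. [8] gave bounds involving a covering of the weights. Súkeník and Lampert [19] removed this covering when each objective converges uniformly on the decision set. Li, Wang and Chen [15] recently obtained finite-sample bounds from a covering of the decision set, and Wegel et al. [20] proved upper and lower bounds for parametrized objectives. However, uniform convergence has no dimension-free rate, while a single strongly convex problem does have one [18]. To our knowledge, the corresponding rate for the solution set of a vector equilibrium problem has not been determined.

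This paper studies that rate in the setting of [6], with a fixed compact feasible set, a strongly monotone mapping that is Lipschitz in its second argument, and no bound on the dimension of the decision space. Every $S_f$ converges at the rate $N^{-1/2}$. Suppose that the ordering cone has dimension $q+1\ge2$. We prove that the normalized worst-case expected Hausdorff error of $S$ lies, up to absolute constants, between

$$
\rho(N,q)=\begin{cases}\Big(\dfrac qN\log\big(2+\dfrac N{q^2}\big)\Big)^{1/2},& q^2\le N,\\[2mm]
\min\Big\{1,\Big(\dfrac1N\log\big(2+\dfrac{q^2}N\big)\Big)^{1/4}\Big\},& q^2>N,\end{cases}
$$

and

$$
\tau(N,q)=\min\Big\{1,\Big(\frac qN\log\big(2+\frac Nq\big)\Big)^{1/2}\Big\}.
$$

For all $N$ and $q$, the orthant attains $\rho$ and the Lorentz cone attains $\tau$. No other estimator improves these orders. For each solid normal cone in an infinite-dimensional Banach space, we construct problems that satisfy all hypotheses of [6] and whose solution sets converge as slowly as prescribed. Thus the pointwise lower semicontinuity of [6, Theorem 3.1] inherits the scalar rate, but the continuity of [6, Theorem 3.2] does not.

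The main new ingredient is Example 3.1. It attaches independent random rotations to many small pieces of the solution set, and rotations do not affect monotonicity. The upper bounds combine the stability argument of [5, 18] (see [21] for saddle point problems) with Maurey's empirical method [17]. Random selection of criteria was used in convex optimization by De Bernardi et al. [9]. The testing argument is standard [2]. The packing estimate uses the selection of Dvoretzky and Rogers [10] and a Gaussian count of lattice points as in [16].

Section 2 describes the model and collects the tools. Section 3 contains the upper bounds, the example and the lower bounds.

## 2 Preliminaries

Let $Y\neq\{0\}$ be a real Banach space, let $C\subset Y$ be a pointed closed convex cone, and fix $\mathbf e\in\operatorname{int}C$. The set
$$B=\{f\in Y^*\mid f\ge0\text{ on }C,\ f(\mathbf e)=1\}$$
is convex and weak\* compact. We assume that $C$ is normal, that is, $\|z\|=\max_{f\in B}|f(z)|$ is an equivalent norm, and we use this norm on $Y$. Normality is automatic in finite dimensions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only. For subsets of a normed space, put
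$$\operatorname{ex}(P,Q)=\sup_{x\in P}\operatorname{dist}(x,Q),\qquad H(P,Q)=\max\{\operatorname{ex}(P,Q),\operatorname{ex}(Q,P)\}.$$

Let $A$ be a nonempty compact subset of a real normed space $X$. Let $\Xi$ be a compact metric space, and let $\Lambda$ be the space of Borel probability measures on $\Xi$ with the weak topology. For $F:A\times A\times\Lambda\to2^Y\setminus\{\emptyset\}$, the parametric generalized vector equilibrium problem (PGVEP) has the solution set
$$S(\mu)=\{x\in A\mid F(x,y,\mu)\cap(-\operatorname{int}C)=\emptyset,\ \forall y\in A\}.$$
For $f\in B$, let
$$S_f(\mu)=\{x\in A\mid f(z)\ge0,\ \forall y\in A,\ \forall z\in F(x,y,\mu)\},\qquad \varphi_f(x,y,\mu)=\sup_{z\in F(x,y,\mu)}f(z).$$

**Definition 2.1** (PGVEP) is *admissible* with constants $m,L>0$ if the following hold for all $x,y,y'\in A$, $\mu\in\Lambda$ and $f\in B$:

- (i) $F$ is upper semicontinuous with compact values, and $S_f(\mu)\ne\emptyset$;
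- (ii) $F(x,\cdot,\mu)$ is $C$-convexlike: for $t\in[0,1]$ there is $y''\in A$ with $tF(x,y,\mu)+(1-t)F(x,y',\mu)\subset F(x,y'',\mu)+C$;
- (iii) $F(x,y,\mu)+F(y,x,\mu)\subset-m\|x-y\|^2\mathbf e-C$;
- (iv) $F(x,x,\mu)=\{0\}$ and $H(F(x,y,\mu),F(x,y',\mu))\le L\|y-y'\|$;
- (v) $\varphi_f(x,y,\mu)=\int\varphi_f(x,y,\delta_\xi)\,d\mu(\xi)$, where $\delta_\xi$ is the Dirac measure.

Conditions (i)–(iii) imply all hypotheses of Theorems 3.1 and 3.2 of [6]. Condition (v) says that the data are expectations.

**Special Case.** Let $C=R^p_+$ and $\mathbf e=(1,\dots,1)$, and let $A\subset R^d$ be compact and convex. Suppose that $g_1,\dots,g_p:A\times\Xi\to R^d$ are continuous, bounded in norm by $L$, and $m$-strongly monotone in $x$. Then
$$F(x,y,\mu)=\Big(\int\langle g_i(x,\xi),y-x\rangle\,d\mu(\xi)\Big)_{i=1}^p$$
is admissible. This is the stochastic weak vector variational inequality.

Let $\xi^1,\dots,\xi^N$ be independent with law $\mu$, and let $\hat\mu_N=N^{-1}\sum_t\delta_{\xi^t}$. An *estimator* $\hat S$ is a measurable function of the sample whose values are nonempty compact subsets of $X$. It may depend on $A$ and $F$, but not on $\mu$. Define
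$$R_N(C)=\sup\ \sup_\mu\frac mL\,\mathbb E_\mu H(S(\hat\mu_N),S(\mu)),\qquad R_N^*(C)=\sup\ \inf_{\hat S}\sup_\mu\frac mL\,\mathbb E_\mu H(\hat S,S(\mu)).$$
The outer suprema run over all admissible problems for $(C,\mathbf e)$. Multiplying the norm of $X$ by $m/L$ and $F$ by $m/L^2$ reduces any problem to $m=L=1$.

We use four known results.

**Lemma 2.1** [6, Lemma 3.1] *Under condition (ii), $S(\mu)=\bigcup_{f\in B}S_f(\mu)$.*

**Lemma 2.2** [1, Sections 2.5 and 6.1] *Let $Z_1,\dots,Z_M$ be measurable functions of $n$ independent random variables. If changing one variable changes each $Z_j$ by at most $2/n$, then $\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+\sqrt{2\log M/n}$.*

**Lemma 2.3** [13] *If the unit ball is the ellipsoid of least volume containing a convex body $K\subset R^q$, then there are unit vectors $u_i\in K$ and numbers $c_i>0$ with $\sum c_iu_i=0$ and $\sum c_iu_iu_i^T=I$.*

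**Lemma 2.4** [3] *Let $T$ map a nonempty subset of a Hilbert space into that space, and let $T$ be firmly nonexpansive, i.e., $\|Tw-Tw'\|^2\le\langle Tw-Tw',w-w'\rangle$. Then $T$ has a firmly nonexpansive extension to the whole space with values in the closed convex hull of its original range.*

Put $\beta(k,q)=\log\binom{k+q}{k}=\sum_{i=1}^k\log(1+q/i)$. This function is increasing and subadditive in $q$. The usual bounds for binomial coefficients give
$$r\log(1+u)\le\beta(k,q)\le3r\log(1+u),\qquad r=\min\{k,q\},\quad u=\max\{k,q\}/r.\tag{1}$$

**Lemma 2.5** *For all $N,q\ge1$, there is an integer $k\ge1$ such that $k^{-1/2}\asymp\rho(N,q)$ and $\beta(k,q)/N\gtrsim\rho(N,q)^2$. Unless $\rho(N,q)=1$, this $k$ also satisfies $\beta(k,q)/N\lesssim\rho(N,q)^2$.*

**Proof.** If $q^2\le N$, let $t=N/q^2$, $\lambda=\log(2+t)$ and $k=\lceil qt/\lambda\rceil$. Then $k\gtrsim q$, and (1) gives $\beta(k,q)\asymp q\log(1+t/\lambda)\asymp q\lambda\asymp N/k$.

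If $q^2>N$, let $t=q^2/N$, $\lambda=\log(2+t)$ and $k=\lceil\sqrt{N/\lambda}\rceil$. For $\lambda\le N$ we have $q/k\asymp\sqrt{t\lambda}$, so $\beta(k,q)\asymp k\lambda\asymp N/k$. For $\lambda>N$ we have $k=\rho(N,q)=1$ and $\beta(1,q)=\log(1+q)\ge\lambda/2>N/2$. □

## 3 Upper and Lower Bounds

We begin with the deterministic properties of the scalarized solutions.

**Lemma 3.1** *Let (PGVEP) be admissible with $m=L=1$. Then $\operatorname{diam}A\le2$, each $S_f(\mu)$ is a singleton $\{s(f,\mu)\}$, and*
$$\|s(f,\mu)-s(f',\mu)\|\le\|f-f'\|.\tag{2}$$
*Moreover, $s$ is continuous on $B\times\Lambda$, where $B$ has the weak\* topology.*

**Proof.** Let $z\in F(x,y,\mu)$ and $z'\in F(y,x,\mu)$. Both have norm at most $\|x-y\|$, and
$$\|x-y\|^2\le-f(z)-f(z').\tag{3}$$
Hence $\|x-y\|\le2$. If $x\in S_f(\mu)$ and $y\in S_{f'}(\mu)$, the right side of (3) is at most $(f'-f)(z')$. This proves uniqueness and (2).

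Let $(f_\alpha,\mu_\alpha)\to(f,\mu)$, $x_\alpha=s(f_\alpha,\mu_\alpha)$ and $y=s(f,\mu)$. Choose $z_\alpha\in F(x_\alpha,y,\mu_\alpha)$. If $x$ is a cluster point of $\{x_\alpha\}$, condition (i) gives a subnet with $x_\alpha\to x$ and $z_\alpha\to z\in F(x,y,\mu)$. Since $B$ is bounded, $f(z)=\lim f_\alpha(z_\alpha)\ge0$. Now (3) gives $x=y$. As $A$ is compact, $x_\alpha\to y$. □

By Lemma 2.1 and the compactness of $B$, the mapping $S(\mu)=s(B,\mu)$ has compact values and is Hausdorff continuous. In particular, $S(\hat\mu_N)$ is an estimator, and $R^*_N(C)\le R_N(C)\le2$.

The next lemma will be applied first to samples of $\xi$ and then to samples of criteria.

**Lemma 3.2** *Let $\omega,\omega_1,\dots,\omega_n$ be independent and identically distributed, and let $h(x,y,\omega)$, $x,y\in A$, be real-valued and measurable. Assume that:*

- *(i) $h(x,x,\omega)=0$, $h(x,\cdot,\omega)$ is $1$-Lipschitz, and $h(x,y,\omega)+h(y,x,\omega)\le-\|x-y\|^2$;*
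- *(ii) $x^*\in A$ satisfies $\mathbb Eh(x^*,y,\omega)\ge0$ for all $y\in A$;*
- *(iii) $\hat x=\hat x(\omega_1,\dots,\omega_n)\in A$ is measurable, and $\sum_th(\hat x,y,\omega_t)\ge0$ for every sample and all $y\in A$.*

*Then changing one $\omega_t$ moves $\hat x$ by at most $2/n$, and $\mathbb E\|\hat x-x^*\|^2\le2/n$.*

**Proof.** Let $\hat x^t$ be the point obtained when $\omega_t$ is replaced by $\omega_t'$, and let $d=\|\hat x-\hat x^t\|$. Test each of the two inequalities (iii) at the other solution and add them. This gives
$$0\le-nd^2+h(\hat x^t,\hat x,\omega_t')-h(\hat x^t,\hat x,\omega_t)\le-nd^2+2d,$$
so $d\le2/n$. By (i) and (iii),
$$\|\hat x-x^*\|^2\le-\frac1n\sum_th(x^*,\hat x,\omega_t)\le\frac2n-\frac1n\sum_th(x^*,\hat x^t,\omega_t).$$
Take $\omega'_t$ to be an independent copy of $\omega_t$. Then $\hat x^t$ is independent of $\omega_t$, and $\mathbb Eh(x^*,\hat x^t,\omega_t)\ge0$ by (ii). □

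**Theorem 3.1** *The following estimates hold for all $N\ge1$.*

- *(i) For every admissible problem, $\mu\in\Lambda$ and $f\in B$,*
$$\mathbb E_\mu\|s(f,\hat\mu_N)-s(f,\mu)\|\le\frac Lm\sqrt{2/N}.$$
 *The same bound holds for $\mathbb E_\mu\operatorname{dist}(x,S(\hat\mu_N))$, for each $x\in S(\mu)$.*
- *(ii) If $\dim Y=q+1$ with $1\le q<\infty$, then $R_N(C)\lesssim\tau(N,q)$.*
- *(iii) $R_N(R^{q+1}_+)\lesssim\rho(N,q)$ for $q\ge1$.*

**Proof.** We may assume $m=L=1$. Write $Z_f=\|s(f,\hat\mu_N)-s(f,\mu)\|$, so that $H(S(\hat\mu_N),S(\mu))\le\sup_fZ_f$.

(i) Apply Lemma 3.2 to $h(x,y,\xi)=\varphi_f(x,y,\delta_\xi)$, and use Lemma 2.1 for the second assertion. By Lemma 2.2, we also obtain, for each nonempty finite $T\subset B$,
$$\mathbb E\max_{f\in T}Z_f\le\sqrt{2/N}+\sqrt{2\log|T|/N}.\tag{4}$$

(ii) The set $B$ has diameter at most $2$ and lies in an affine space of dimension $q$. By comparison of volumes, it contains a $\delta$-net $T$ with $|T|\le(1+4/\delta)^q$. By (2), $\sup_fZ_f\le2\delta+\max_TZ_f$. Take $\delta=\sqrt{q/N}$, and use (4) and $R_N(C)\le2$.

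(iii) Here $B$ is a simplex with $q+1$ vertices. Let $T$ consist of all averages of $k$ vertices, with repetitions allowed. Then $\log|T|=\beta(k,q)$. Given $f\in B$, let $v,v_1,\dots,v_k$ be independent, identically distributed random vertices with mean $f$, and put $f'=k^{-1}\sum v_t$.

Fix $\nu\in\Lambda$ and let $h(x,y,v)=\varphi_v(x,y,\nu)$. Since $\varphi_v$ is convex in $v$, Lemma 3.2 applies with $x^*=s(f,\nu)$ and $\hat x=s(f',\nu)$. Hence the mean of $\|s(f',\nu)-s(f,\nu)\|$ over $f'$ is at most $\sqrt{2/k}$. Using this for $\nu=\mu$ and for each realization of $\hat\mu_N$, we get
$$\sup_{f\in B}Z_f\le2\sqrt{2/k}+\max_{f\in T}Z_f.$$
The assertion follows from (4) and Lemma 2.5, or from $R_N(C)\le2$ when $\rho(N,q)=1$. □

All our lower bounds rest on the following construction.

**Example 3.1** Let $E$ be a real Hilbert space and let $V:E\to Y$ be a compact linear operator with $\|V\|\le1$. Then $K=V^*(B)$ is a compact convex subset of the unit ball of $E$. Choose pairwise disjoint open balls in $E$ with centers $a_j\in K$ and radii $\varepsilon_j\in(0,1]$, $j\in J$. Here $J$ is finite, or countable with $\varepsilon_j\to0$. Put
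$$b_j(a)=\max\{\varepsilon_j-\|a-a_j\|,0\}.$$
At most one $b_j(a)$ is nonzero. Since $\varepsilon_j+\varepsilon_l\le\|a_j-a_l\|$ for $j\neq l$, the triangle inequality gives
$$\sum_j|b_j(a)-b_j(a')|\le\|a-a'\|.\tag{5}$$

Regard the complex space $\ell^2(J)$ as a real Hilbert space, and let
$$X=E\times\ell^2(J),\qquad D=\Big\{w\ \Big|\ \sum_j|w_j|^2/\varepsilon_j^2\le1\Big\},\qquad A=K\times D.$$
The set $A$ is compact and convex. Let $\Xi=\{-1,1\}^J$ and $\theta_j(\mu)=\int\xi_j\,d\mu(\xi)$. For $x=(a,w)$ and $y=(a',w')$, define
$$G(x,\mu)=\Big(\big(1+\mathrm i\,\theta_j(\mu)/\varepsilon_j\big)w_j-b_j(a)\Big)_{j\in J},$$
$$F(x,y,\mu)=\big(\langle a,a'-a\rangle+\langle G(x,\mu),w'-w\rangle\big)\mathbf e-V(a'-a),\tag{6}$$
where $\mathrm i$ is the imaginary unit. Let $\bar\mu$ be the law of independent symmetric signs.

**Proposition 3.1** *Example 3.1 is admissible with $m=1/2$ and $L=4$. For each $\nu\in\Lambda$ and $j\in J$,*
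$$\min\{\operatorname{ex}(S(\nu),S(\bar\mu)),\ \operatorname{ex}(S(\bar\mu),S(\nu))\}\ \ge\ \tfrac12\min\{|\theta_j(\nu)|,\varepsilon_j\}.\tag{7}$$

**Proof.** We have $\|G\|\le3$ on $A\times\Lambda$. The part of the series $\langle G,w'-w\rangle$ indexed by $J'\subset J$ is therefore at most $6\sup_{J'}\varepsilon_j$ in absolute value. So the series converges uniformly, $F$ is continuous, and (v) holds. Condition (ii) holds because $F$ is affine in $y$. For $f\in B$,
$$f(F(x,y,\mu))=\langle a-V^*f,a'-a\rangle+\langle G(x,\mu),w'-w\rangle,\tag{8}$$
which gives (iv) with $\sqrt{13}<4$. Multiplication by $\mathrm i$ is skew-symmetric. Hence, by (5), $F(x,y,\mu)+F(y,x,\mu)=-t\mathbf e$ with
$$t\ge\|a-a'\|^2+\|w-w'\|^2-\|a-a'\|\,\|w-w'\|\ge\tfrac12\|x-y\|^2.$$
This is (iii). The expression (8) vanishes for all $y$ when $a=V^*f$ and $w=w(a,\mu)$, where
$$w_j(a,\mu)=\frac{b_j(a)}{1+\mathrm i\,\theta_j(\mu)/\varepsilon_j}.$$
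This point lies in $A$, so (i) holds.

By Lemmas 2.1 and 3.1, $S(\mu)$ is the graph of $w(\cdot,\mu)$ over $K$. This map is $1$-Lipschitz by (5). Thus, for $a\in K$, the distance from $(a,w)$ to $S(\mu)$ is at least $\|w-w(a,\mu)\|/\sqrt2$. Finally,
$$\|w(a_j,\nu)-w(a_j,\bar\mu)\|=\frac{\varepsilon_j|\theta_j(\nu)|}{\sqrt{\varepsilon_j^2+\theta_j(\nu)^2}}\ge\frac{\min\{|\theta_j(\nu)|,\varepsilon_j\}}{\sqrt2},$$
and (7) follows. □

**Proposition 3.2** *In Example 3.1, suppose that $M$ of the radii are at least $\theta>0$, and that $N\theta^2\le\log(1+M)$. Then each of the quantities*
$$\mathbb E_{\bar\mu}\operatorname{ex}(S(\hat\mu_N),S(\bar\mu)),\qquad \mathbb E_{\bar\mu}\operatorname{ex}(S(\bar\mu),S(\hat\mu_N)),\qquad \inf_{\hat S}\sup_\mu\mathbb E_\mu H(\hat S,S(\mu))\tag{9}$$
*is at least $\theta/100$.*

**Proof.** Number these radii $1,\dots,M$. Let $\mu^j$ have density $1+\theta\xi_j$ with respect to $\bar\mu$, so that $\theta_j(\mu^j)=\theta$. Let $P$ and $P_j$ be the laws of the sample under $\bar\mu$ and $\mu^j$, and let $Q=M^{-1}\sum_jP_j$. Under $P$, the densities $dP_j/dP=\prod_t(1+\theta\xi_j^t)$ are independent, with mean $1$ and variance $(1+\theta^2)^N-1\le M$. So $dQ/dP$ has variance at most $1$, and
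$$|P(\mathcal U)-Q(\mathcal U)|\le1/2\quad\text{for every event }\mathcal U.\tag{10}$$

For an estimator $\hat S$, let $\mathcal U=\{H(\hat S,S(\bar\mu))\ge\theta/4\}$. Outside $\mathcal U$, (7) gives $H(\hat S,S(\mu^j))\ge\theta/4$ for all $j\le M$. By (10), either $P(\mathcal U)\ge1/4$, or $P_j(\mathcal U^c)\ge1/4$ for some $j$. Hence the third quantity is at least $\theta/16$.

Now let $\Theta=\max_{j\le M}|\theta_j(\hat\mu_N)|$. If $N\theta^2\ge16$, Chebyshev's inequality gives $P_j(\Theta\ge\theta/2)\ge3/4$ for each $j$, and (10) gives $P(\Theta\ge\theta/2)\ge1/4$. If $N\theta^2<16$, consider $Z=N\theta_1(\hat\mu_N)^2$. Under $P$ we have $\mathbb EZ=1$ and $\mathbb EZ^2\le3$, so $P(Z\ge1/4)\ge3/16$ by the Paley–Zygmund inequality. In both cases $P(\Theta\ge\theta/8)\ge3/16$. By (7), the first two quantities are at least $3\theta/256$. □

It remains to find many disjoint balls for an arbitrary cone.

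**Lemma 3.3** *Let $q\ge1$ and $\dim Y\ge q+1$. There is a linear map $V:R^q\to Y$ with $\|V\|\le1$ such that $K=V^*(B)$ is a convex body whose enclosing ellipsoid of least volume is the unit ball. For every integer $k\ge1$, $K$ contains $M$ points with mutual distances at least $1/(13\sqrt k)$, where $\log M\ge\beta(k,q)/24$.*

**Proof.** Choose $z_1,\dots,z_q$ so that $\mathbf e,z_1,\dots,z_q$ are linearly independent. As $B$ separates the points of $Y$, its image under $f\mapsto(f(z_i))_i$ lies in no hyperplane. An affine bijection moves this image to a body $K$ in the required position. Since $f(\mathbf e)=1$ on $B$, the composite map has the form $f\mapsto(f(z'_i))_i$. Put $Vt=\sum t_iz_i'$. Then $V^*(B)=K$ and $\|Vt\|=\max_{a\in K}|\langle a,t\rangle|\le\|t\|$.

In Lemma 2.3 we have $\sum c_i=q$, and $\sum c_i\operatorname{dist}(u_i,W)^2\ge q-\dim W$ for every affine subspace $W$. Let $n=\lceil q/2\rceil$. We can therefore choose $v_0,\dots,v_n\in K$ successively so that each $v_i$, $i\ge1$, has distance at least $1/\sqrt2$ from the affine hull of its predecessors. Put $Ut=\sum_{i=1}^nt_i(v_i-v_0)$. Gram–Schmidt orthogonalization gives linear forms $\ell_i$ such that
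$$2\|Ut\|^2\ge\sum_{i=1}^n\big(t_i+\ell_i(t_{i+1},\dots,t_n)\big)^2.$$
For $\lambda\ge1$ and real $c$,
$$\sum_{j\in\mathbb Z}\exp(-\lambda(j+c)^2)\le\sum_{j\in\mathbb Z}\exp(-\lambda j^2)\le1+3\exp(-\lambda).$$
The first inequality holds because this periodic function of $c$ has positive Fourier coefficients. Summing over $t_1$, then $t_2$, and so on, we obtain
$$\sum_{t\in\mathbb Z^n}\exp(-2\lambda\|Ut\|^2)\le\exp\big(3n\exp(-\lambda)\big).$$
For $0<\sigma\le n$, the choice $\lambda=\log(3n/\sigma)$ yields
$$\#\{t\in\mathbb Z^n\mid 2\|Ut\|^2\le\sigma\}\le\exp(\lambda\sigma+\sigma)\le(9n/\sigma)^\sigma.\tag{11}$$

Let $r=\min\{k,n\}$, $\kappa=\lceil\sqrt{kr}\rceil$ and $u=\max\{\kappa,n\}/r\ge1$. Note that $\min\{\kappa,n\}=r$. The points $v_0+Ut/\kappa$, with nonnegative integers $t_i$ and $\sum t_i\le\kappa$, lie in $K$. Their number is $\binom{n+\kappa}{n}\ge(1+u)^r$. By (11) with $\sigma=r/20$, at most
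$$(180u)^{r/20}\le(1+u)^{8r/20}$$
of them lie within distance $\sqrt{r/40}/\kappa$ of any one of them. This distance exceeds $1/(13\sqrt k)$, because $\kappa\le2\sqrt{kr}$. Greedy selection thus gives a separated set with $M\ge(1+u)^{r/2}$. Since $(1+u)^2\ge1+\max\{k,n\}/r$, (1) and subadditivity give $\log M\ge\beta(k,n)/12\ge\beta(k,q)/24$. □

**Theorem 3.2** *Let $N\ge1$, and let $\mathbf e\in\operatorname{int}C$ be arbitrary.*

- *(i) If $\dim Y=q+1$ with $1\le q<\infty$, then*
$$\rho(N,q)\lesssim R_N^*(C)\le R_N(C)\lesssim\tau(N,q).$$
 *In particular, $R^*_N(C)\asymp R_N(C)\asymp\sqrt{q\log(2N)/N}$ when $N\ge q^3$.*
- *(ii) If $C=R^{q+1}_+$, $q\ge1$, then $R^*_N(C)\asymp R_N(C)\asymp\rho(N,q)$.*
- *(iii) If $C=\{(t,z)\in R\times R^q\mid t\ge\|z\|_2\}$, $q\ge1$, then $R^*_N(C)\asymp R_N(C)\asymp\tau(N,q)$.*
- *(iv) If $\dim Y=\infty$, then $R^*_N(C)\asymp R_N(C)\asymp1$.*

**Proof.** The upper bounds have been proved. Suppose that $\dim Y\ge q+1$. Take $k$ from Lemma 2.5, and use the points of Lemma 3.3 as centers in Example 3.1, with the common radius $\varepsilon=1/(26\sqrt k)$. Proposition 3.2 applies with
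$$\theta=\min\Big\{\varepsilon,\sqrt{\log(1+M)/N}\Big\}\gtrsim\rho(N,q).\tag{12}$$
This proves (i) and (ii). For (iv), choose $q$ so large that $\rho(N,q)=1$.

In (iii), $B$ is an ellipsoid, so the body $K$ of Lemma 3.3 is the unit ball. Write $\tau=\tau(N,q)$. By comparison of volumes, $K$ contains $M\ge(2/\tau)^q$ points with mutual distances at least $\tau/2$. Take $\varepsilon=\tau/4$. Since $\log(2/\tau)\gtrsim\log(2+N/q)$, the minimum in (12) is now $\gtrsim\tau$. □

The problems used in Theorem 3.2 depend on $N$. The loss also occurs for a single problem, if $X$ is allowed to be an infinite-dimensional Hilbert space.

**Theorem 3.3** *Assume one of the following:*

- *(i) $\dim Y=q+1$ with $1\le q<\infty$, and $r_N=\frac1{250}\sqrt{q\log N/N}$;*
- *(ii) $\dim Y=\infty$, and $\{r_N\}$ is any positive sequence tending to zero.*

*Then there is one admissible problem, with $m=1/2$ and $L=4$, for which all three quantities (9) are at least $r_N$ for all sufficiently large $N$. Its feasible set is a compact convex subset of a Hilbert space, and $F$ is single-valued, continuous and affine in $y$.*

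**Proof.** (i) The body $K$ of Lemma 3.3 contains a cube of some side $\gamma\in(0,1]$. Hence it contains disjoint open cubes of sides $\gamma2^{-l}$, $l\ge1$. The $l$-th cube contains $2^{lq}$ disjoint open balls of radius $\gamma4^{-l}/2$. Use all these balls in Example 3.1. For $l=\lfloor\frac15\log_2N\rfloor$, the radius is at least $\gamma N^{-2/5}/2$. So for large $N$, Proposition 3.2 applies with $M=2^{lq}$ and $\theta=\sqrt{q\log N/(6N)}$.

(ii) Define
$$\delta_l=2^{-l}/13,\qquad\lambda_1=1,\qquad\lambda_{l+1}=\lambda_l\delta_l/12,\qquad\eta_l=\lambda_l\delta_l/4.$$
Choose integers $N_1<N_2<\cdots$ with $r_N\le\eta_l/100$ for $N\ge N_l$, and integers $M_l\ge\exp(N_{l+1})$. By Lemma 3.3 with $k=1$ and $q_l$ large, there are $V_l:R^{q_l}\to Y$ with $\|V_l\|\le1$ such that $V_l^*(B)$ contains $M_l+1$ points with mutual distances at least $1/13$.

Let $E$ be the Hilbert direct sum of the spaces $R^{q_l}$, and let $V(t_1,t_2,\dots)=\sum_l2^{-l}V_lt_l$. This operator is compact and $\|V\|\le1$. For each $l$, the set $K=V^*(B)$ contains $M_l+1$ points with mutual distances at least $\delta_l$.

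Fix $a_0\in K$. At least $M_l$ of these points have distance at least $\delta_l/2$ from $a_0$. The open balls of radius $\delta_l/4$ around them are disjoint and lie in the shell $\{\delta_l/4<\|a-a_0\|<3\}$. Apply to them the homothety with center $a_0$ and ratio $\lambda_l$. The centers stay in $K$, the radii become $\eta_l$, and the shell becomes $\{3\lambda_{l+1}<\|a-a_0\|<3\lambda_l\}$. These shells are disjoint, so all the resulting balls can be used in Example 3.1. For $N_l\le N<N_{l+1}$, apply Proposition 3.2 with $M=M_l$ and $\theta=\eta_l$. □

**Remark 3.1** The proof of [6, Theorem 3.2] selects a weight for each perturbed solution and then treats this weight as fixed. The conclusion is nevertheless correct in our setting, by Lemma 3.1. Theorems 3.2 and 3.3 measure the cost of letting the weight vary. In Example 3.1 the random part of $F$ is a multiple of $\mathbf e$, so every criterion receives the same perturbation. The loss is therefore not caused by independent errors in different criteria.

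The example behind (12) can have exponentially many variables. The next proposition reduces their number.

**Proposition 3.3** *In Example 3.1, let $E=R^q$, let all radii equal $\varepsilon$, and let $|J|\le\exp(N\varepsilon^2)$. There is an admissible problem of the form (6) in dimension $q+72N$, with the same $\Xi$, $m$ and $L$, for which (7) holds with $1/7$ in place of $1/2$.*

**Proof.** Let $n=36N$, and choose $u_j$, $j\in J$, independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, $|\langle u_j,u_l\rangle|>\varepsilon/3$ has probability at most $2\exp(-2N\varepsilon^2)\le2/|J|^2$ for $j\ne l$. We may thus fix unit vectors for which none of these events occurs.

Regard $\mathbb C^n$ as a real Hilbert space. On the union of the discs $\{tu_j\mid t\in\mathbb C,\ |t|\le\varepsilon\}$, define
$$T_\xi(tu_j)=(1+\mathrm i\,\xi_j/\varepsilon)\,tu_j.$$
If $w=tu_j$ and $w'=t'u_l$ with $j\ne l$, then $\|w-w'\|^2\ge\frac23(|t|^2+|t'|^2)$. Hence $T_\xi$ is Lipschitz, and
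$$\langle T_\xi w-T_\xi w',w-w'\rangle\ge\|w-w'\|^2-\tfrac23|t||t'|\ge\tfrac12\|w-w'\|^2.$$
Within one disc, the left side equals $\|w-w'\|^2$. So a small positive multiple of $T_\xi$ is firmly nonexpansive. By Lemma 2.4, $T_\xi$ extends to a continuous monotone map on $\mathbb C^n$ that is bounded in norm by $\sqrt2$.

Let $D$ be the unit ball of $\mathbb C^n$, and define $F$ on $A=K\times D$ by (6) with
$$G(x,\mu)=w+\int T_\xi w\,d\mu(\xi)-\sum_jb_j(a)u_j.$$
Since $2^2+(2+\sqrt2)^2<16$, the constants $L=4$ and $m=1/2$ are verified as before. By (8), $S_f(\mu)$ consists of the point with $a=V^*f$ whose second component $w(a,\mu)$ solves the variational inequality for $G((a,\cdot),\mu)$ on $D$. This solution exists by compactness and convexity. It is $1$-Lipschitz in $a$, by (5) and the $1$-strong monotonicity of $G$ in $w$. Substitution gives
$$w(a_j,\mu)=\frac{\varepsilon u_j}{2+\mathrm i\,\theta_j(\mu)/\varepsilon}.$$
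Thus $\|w(a_j,\nu)-w(a_j,\bar\mu)\|\ge\min\{|\theta_j(\nu)|,\varepsilon\}/(2\sqrt5)$. We conclude as in Proposition 3.1, since $2\sqrt{10}<7$. □

We finish with the consequence for the finite-dimensional variational inequalities of [7] and [6, Corollary 3.2].

**Corollary 3.1** *For every $N\ge1$, there is a stochastic weak vector variational inequality with $\lceil\sqrt N\rceil+1$ criteria, at most $73N$ variables, $m=1/2$ and $L=4$, such that:*

- *(i) $\mathbb E_\mu\|s(f,\hat\mu_N)-s(f,\mu)\|\le12N^{-1/2}$ for all $f$ and $\mu$;*
- *(ii) each of the three quantities (9) is $\asymp N^{-1/4}$.*

**Proof.** Let $q=\lceil\sqrt N\rceil$, $C=R^{q+1}_+$ and $\mathbf e=(1,\dots,1)$. Then $\rho(N,q)\asymp N^{-1/4}$. Take the balls used in (12). If there are more than $\lfloor\exp(N\varepsilon^2)\rfloor$ of them, keep only that many; this does not change $\theta$. Apply Proposition 3.3. By (8), the resulting problem is a vector variational inequality with $g_i(x,\xi)=(a-V^*f_i,\,G(x,\delta_\xi))$, where $f_i$ is the $i$-th coordinate functional.

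The proof of Proposition 3.2 uses the solution sets only through (7), so its bounds hold here with an additional factor $2/7$. The upper bounds follow from Theorem 3.1. □

**Remark 3.2** The lower bounds allow the dimension of $X$ to grow with $N$. Also, Definition 2.1 bounds the norms of the operators $g_i$, but not their Lipschitz constants. We do not claim that the same rates are optimal when either quantity is held fixed. For a general cone of dimension $q+1$ and $N<q^3$, Theorem 3.2 gives only the two extremal bounds.
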